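# Lower Bounds and Doubly Exponential Rates for Computing Equilibria in Smooth Quasi Sharp Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games whose gradient map is continuous, bounded by $M_F$, and quasi sharp with modulus $\beta$. Xiao and Shanbhag showed that gradient response reduces a distance bound $D$ to $\epsilon$ with $\mathcal O(\kappa^2\ell)$ exact gradients, where $\kappa=M_F/\beta$ and $\ell=\log_2(D/\epsilon)$. We ask how far this linear rate can be improved by schemes that query gradients at feasible points, uniformly over dimensions and strategy sets and with no Lipschitz bound. First, for a unique equilibrium and exact gradients, the optimal number of queries is $\min\{\kappa^2\ell,\ \kappa^2\log\ell+\kappa^4\}$, up to constants and a factor $\log\kappa$ on the last term. The linear rate is therefore optimal for the first $\kappa^2$ bits, and the optimal rate is eventually doubly exponential. Second, for a unique equilibrium and noise of variance at most $M_w^2$ with $M_w\ge M_F$, the optimal sample complexity is $\Theta\big((M_w/\beta)^2\kappa^2\log(1+\ell/\kappa^2)\big)$. Third, for variational inequalities with exact evaluations and a bounded solution set that need not be a singleton, it is $\Theta(\kappa^4\log\ell)$ for small $\epsilon$. The lower bounds cover randomized schemes and require $\kappa$ and $\ell$ to exceed an absolute constant.

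## 1. Introduction

Gradient response is a basic tool for computing equilibria of games under uncertainty. In the games considered here, player $i\in[N]$ solves
$$\min_{x_i\in X_i}\ f_i(x_i,x_{-i})\triangleq\mathbb E[\tilde f_i(x_i,x_{-i},\boldsymbol\xi)],$$
where $X_i$ is closed and convex and $f_i$ is smooth but possibly nonconvex. Let $X\triangleq\prod_iX_i$ and $F\triangleq(\nabla_{x_i}f_i)_{i=1}^N$. A quasi-Nash equilibrium (QNE) [16] is a solution of $\mathrm{VI}(X,F)$, that is, a point $x^*\in X$ with $F(x^*)^\top(x-x^*)\ge0$ for all $x\in X$. With $X^*$ the solution set, the problem is *quasi sharp* [19] if
$$F(x)^\top(x-x^*)\ge\beta\,\mathrm{dist}(x,X^*)\qquad\forall x\in X,\ x^*\in X^*.\tag{QS}$$

Under (QS) and $\|F\|\le M_F$, Xiao and Shanbhag [20] prove a linear rate for deterministic gradient response that involves no Lipschitz constant. They leave the stochastic case open. Their rate looks unimprovable, since for $F(x)=\beta\,\mathrm{sign}(x-x^*)$ on an interval each query has only three possible answers. However, that map is discontinuous and does not come from a smooth game. We show that continuity, with no modulus, changes the optimal rate.

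**Related work.** Linear rates under sharpness are known for convex [11] and weakly convex [9] minimization. For stochastic sharp weakly convex problems, Davis, Drusvyatskiy and Charisopoulos [8] obtain a local bound of order $\ell\log\ell$ in the accuracy. For stochastic VIs under (QS), Vankov, Nedić and Sankar [19] prove an $\mathcal O(1/k)$ mean-square rate. Weak sharpness gives finite termination on each fixed problem [1, 4, 12, 13], but those results do not bound the number of queries in terms of $\kappa$ and $\ell$ alone.

The closest superlinear result is that of Charisopoulos and Davis [6] for sharp semismooth functions on $\mathbb R^n$. Its fast phase takes $\mathcal O(n\log\log(1/\epsilon))$ evaluations, starts in a dimension-dependent neighborhood, and uses function values and the optimal value. We know of no earlier dimension-free superlinear guarantee, or matching lower bound, for continuous quasi sharp maps.

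> **Questions.** (i) Is the linear rate of [20] optimal for smooth games? (ii) What is the optimal rate when gradients are sampled? (iii) Does it matter whether the solution is unique?

Table 1 gives our answers. Here $\sigma\triangleq M_w/\beta$, where $M_w^2$ bounds the noise variance.

| setting | earlier upper bound | lower bound (this work) | upper bound (this work) |
|---|---|---|---|
| exact, unique QNE | $\kappa^2\ell$ [20] | $\min\{\kappa^2\ell,\ \kappa^2\log\ell+\kappa^4\}$ | $\kappa^2\log\ell+\kappa^4\log\kappa$ |
| $\sigma\ge\kappa$, unique QNE | $\sigma^2D^2/\epsilon^2$ [19, 20], $X$ of diameter $D$ | $\sigma^2\kappa^2\log(1+\ell/\kappa^2)$ | $\sigma^2\kappa^2\log(1+\ell/\kappa^2)$ |
| exact, VI with bounded $X^*$ | $\kappa^2\ell$ [20] | $\kappa^4\log\ell$, for $\ell\ge\kappa^8$ | $\kappa^4\log\ell+\kappa^6\log\kappa$ |

*Table 1. Queries needed to reach distance $\epsilon$ under Assumptions A and B below, up to absolute constants. Lower bounds are for large $\kappa$ and $\ell$.*

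The improvement has a geometric cause. Continuity forces $X^*$ to be a face of $X$ that some linear function exposes with a margin. A perceptron can learn such a function in a number of rounds that does not depend on $\epsilon$. Each round needs the distance from one trial point to $X^*$ only up to a constant factor, and this is a binary search among about $\ell$ scales. The lower bounds show that these searches cannot be avoided.

Several tools are borrowed:

- The perceptron argument is Novikoff's [15]. It is combined with linear optimization in [7], and a similar gap condition is used for inverse optimization in [17].
- Bisection over logarithmic scales appears in [5], and doubling search in [3].
- We handle errors by backtracking as in [10], by hierarchical checks as in [18], and by the majority rule of [14].
- The lower bounds use a maximum of affine functions as in [14], and Bernoulli masking as in [2].

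**Outline.** Section 2 states the model and the main theorem. Sections 3 and 4 give the deterministic and stochastic schemes. Section 5 proves the lower bounds, and Section 6 concludes.

**Notation.** Logarithms are to base 2, $s_+\triangleq\max\{s,0\}$, and $\Pi_X$ is the Euclidean projection. We write $\mathrm{sgn}(v)\triangleq v/\|v\|$, with $\mathrm{sgn}(0)=0$. Constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute.

## 2. Preliminaries

*Assumption A.* (A1) $X$ is closed and convex, $F$ is continuous on $X$, and $\|F\|\le M_F$ on $X$. (A2) $X^*$ is nonempty and (QS) holds. (A3) A point $x^0\in X$ is given with $\|x^0-x^*\|\le D$ for all $x^*\in X^*$.

*Assumption B.* A query at $x\in X$ returns $\tilde F(x,\xi)$ for a fresh independent sample $\xi$, where $\mathbb E\tilde F(x,\boldsymbol\xi)=F(x)$ and $\mathbb E\|\tilde F(x,\boldsymbol\xi)-F(x)\|^2\le M_w^2$.

Condition (A3) holds when $X$ has diameter $D$, which is the setting of the global linear rate in [20]. We assume $\kappa\ge2$ and $\ell\ge2$ throughout.

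### 2.1. Oracle complexity

A *scheme* knows $X,x^0,D,\beta,M_F,M_w$ and $\epsilon$. It may randomize, and it learns about $F$ only through queries. It *succeeds* if its output is within $\epsilon$ of $X^*$. The *complexity* $\mathcal C$ of a class is the least query budget with which some scheme succeeds with probability at least $1/2$ on every member. The dimension and the number of players are unrestricted.

**Theorem 2.1 (Complexity under QS).** *Suppose that Assumptions A and B hold and that $\kappa$ and $\ell$ exceed an absolute constant.*

*(i) For games with a unique QNE and $M_w=0$,*
$$\Omega\big(\min\{\kappa^2\ell,\ \kappa^2\log\ell+\kappa^4\}\big)\le\mathcal C\le\mathcal O\big(\min\{\kappa^2\ell,\ \kappa^2\log\ell+\kappa^4\log\kappa\}\big).$$

*(ii) For games with a unique QNE and $M_w\ge M_F$, $\ \mathcal C=\Theta\big(\sigma^2\kappa^2\log(1+\ell/\kappa^2)\big)$.*

*(iii) For all VIs with $M_w=0$, $\ \mathcal C=\Theta(\kappa^4\log\ell)$ whenever $\log\ell\ge\kappa^2\log\kappa$.*

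In case (i), the best distance that $K$ queries can guarantee is thus $D\exp(-\exp(\Theta(K/\kappa^2)))$, once $K$ exceeds a constant multiple of $\kappa^4\log\kappa$. The theorem is proved at the end of Section 5.

### 2.2. Two basic lemmas

We use two standard facts. First, the projection inequality gives
$$y=\Pi_X[x-tu],\ \ q\in X\quad\Longrightarrow\quad t\,u^\top(y-q)\le(x-y)^\top(y-q)\le\|x-q\|\,\|y-q\|.\tag{2.1}$$
The second is Minty's argument. If $F$ is continuous, $p\in X$, and $F(x)^\top(x-p)\ge0$ on $X$, then $p\in X^*$: put $x=p+s(y-p)$ and let $s\downarrow0$. In particular, if (QS) holds with a nonempty closed set $S\subseteq X$ in place of $X^*$, then $S=X^*$.

**Lemma 2.2 (Exposing vector).** *Suppose that Assumption A holds. Let $\mu=\kappa$ if $X^*$ is a singleton and $\mu=\kappa^2$ otherwise. There is a vector $c$ with $\|c\|\le\mu$ such that*
$$c^\top(y-x^*)\ge\mathrm{dist}(y,X^*)\qquad\forall y\in X,\ x^*\in X^*.$$

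*Proof.* By (QS) and Minty's argument, $X^*=\{p\in X:F(x)^\top(x-p)\ge0\ \forall x\in X\}$. This set is closed and convex. Let $\mathcal A$ be its affine hull. For $p\in X^*$, $y\in X$ and $s\in(0,1]$, (QS) gives
$$F(p+s(y-p))^\top(y-p)\ge\tfrac\beta s\,\mathrm{dist}(p+s(y-p),X^*).$$
The right side is at least $\beta\,\mathrm{dist}(y,\mathcal A)$, and it equals $\beta\,\mathrm{dist}(y,X^*)$ if $p=\Pi_{X^*}[y]$. Letting $s\downarrow0$ yields

- (a) $F(p)^\top(y-p)\ge\beta\,\mathrm{dist}(y,\mathcal A)$ for every $p\in X^*$;
- (b) $F(p)^\top(y-p)\ge\beta\,\mathrm{dist}(y,X^*)$ for $p=\Pi_{X^*}[y]$.

For a singleton, take $c=F(x^*)/\beta$. In general, (a) and (QS) give $F(p)^\top(q-p)=0$ for $p,q\in X^*$, so $F(p)$ is normal to $\mathcal A$. Then (b) implies $\mathrm{dist}(y,X^*)\le\kappa\,\mathrm{dist}(y,\mathcal A)$. By (a), $c=\kappa F(p)/\beta$ works for any fixed $p\in X^*$. ∎

Fix $\theta\triangleq2^{-15}$ and $K_0\triangleq\lceil3000(\kappa^2+\sigma^2)/\theta^2\rceil$. For $y\in X$ and $\rho>0$, the *epoch* $\mathcal E(y,\rho)$ is the last iterate of $K_0$ gradient-response steps
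$$z^{k+1}=\Pi_X[z^k-\gamma\tilde F(z^k,\xi^k)],\qquad z^0=y,\qquad\gamma\triangleq2\rho/(K_0\beta).$$
The next lemma is proved in the appendix.

**Lemma 2.3 (One epoch).** *Under Assumptions A and B, with probability at least $19/20$,*
$$\mathrm{dist}(\mathcal E(y,\rho),X^*)\le(\mathrm{dist}(y,X^*)-\rho)_++\theta\rho.\tag{2.2}$$
*If $M_w=0$, then (2.2) always holds, and $\|\mathcal E(y,\rho)-p\|\le\|y-p\|+\theta\rho$ for all $p\in X^*$.*

## 3. A perceptron-guided gradient-response scheme

In this section $M_w=0$, and $X^*$ need not be a singleton.

### 3.1. Estimating the distance to $X^*$

Fix $y\in X$, and suppose that $r\triangleq\mathrm{dist}(y,X^*)\le R$ for a known $R\ge4\epsilon$. Let $p\triangleq\Pi_{X^*}[y]$ and $d\triangleq\mathrm{sgn}(p-y)$. Define
$$\Lambda\triangleq16\kappa,\qquad m\triangleq16\kappa^2,\qquad t_j\triangleq\tfrac\epsilon4\Lambda^{j-1},\qquad j^*\triangleq\min\{j\ge0:t_j>r/4\}.$$
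Then $j^*\le L$, where $L$ is the least index with $t_L>R/4$.

Finding $j^*$ by bisection with epochs would cost about $\kappa^2\log L$ queries. We use single queries instead. Their answers can mislead, but each misleading answer improves an estimate of $d$.

A *probe* at $(j,z)$ computes $x=\Pi_X[y+t_jz]$, $w=(x-y)/t_j$ and $g=F(x)$. It reports *far* if $g^\top w<-\beta/4$. Otherwise it returns $z^+\triangleq w-\frac{\beta}{4M_F^2}g$.

**Lemma 3.1 (One probe).** *Suppose that Assumption A holds. (i) If the probe reports far, then $j\le j^*$. (ii) If it returns $z^+$, and if $j<j^*$ and $\|z-d\|\le1$, then $\|z^+-d\|^2\le\|z-d\|^2-1/m$.*

*Proof.* Write $t=t_j$, so that $x-p=tw-rd$.

(i) If $j>j^*$, then $t>4\kappa r$. By (QS), $0\le t\,g^\top w+M_Fr$, so $g^\top w\ge-\beta/4$.

(ii) Here $t\le r/4$, so $y+td\in X$. Nonexpansiveness gives $\|w-d\|\le\|z-d\|\le1$. Hence $\|x-y\|\le2t$ and $\mathrm{dist}(x,X^*)\ge r/2$. It follows that
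$$r\,g^\top(w-d)=g^\top(x-p)+(r-t)\,g^\top w\ge\beta r/2-\beta r/4.$$
Thus $\|z^+-d\|^2\le\|w-d\|^2-\frac1{8\kappa^2}+\frac1{16\kappa^2}$. ∎

**Lemma 3.2 (Distance estimation).** *Under Assumption A, $\mathcal O(\log\log(R/\epsilon)+\kappa^2\log\kappa)$ probes produce a number $\hat r>r$ such that $\hat r=\epsilon$ or $\hat r\le\Lambda^2r$.*

*Proof.* A *marker* is a triple $(j,z,P)$, with an integer *credit* $P\ge0$, such that
$$j\ge j^*\quad\text{or}\quad\|z-d\|^2\le1-P/m.$$
Raising $j$ or lowering $P$ preserves this property. By Lemma 3.1, if a probe at a marker returns $z^+$, then $(j,z^+,P+1)$ is a marker. A marker with $P>m$ has $j\ge j^*$. A *bracket* consists of a lower marker $(a,z,P)$ and an upper marker $(b,\bar z,\bar P)$ with $a\le\min\{b,j^*\}$.

Fix an integer $h\ge1$. We construct procedures $\mathcal R_i$ that use at most $2^i(h+i)$ probes. Given a bracket with $\bar P\ge P+2^i$, $\mathcal R_i$ returns a bracket with $[a',b']\subseteq[a,b]$ and
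$$\Delta\triangleq P'-P\in[0,2^i],\qquad\bar P'\ge P+2^i,\qquad b'-a'\le\big\lceil2^{-h(2^i-\Delta)}(b-a)\big\rceil.\tag{3.1}$$

The procedure $\mathcal R_0$ repeats the following step $h$ times. Probe at $(j,z)$ with $j=\lfloor(a+b)/2\rfloor$. If the report is far, replace the lower marker by $(j,z,P)$. Otherwise replace the upper marker by $(j,z^+,P+1)$. This gives (3.1) with $\Delta=0$.

The procedure $\mathcal R_{i+1}$ sets $Q\triangleq P+2^{i+1}$ and performs the following pass twice.

1. Apply $\mathcal R_i$ to the current bracket.
2. Probe at the new upper marker repeatedly, updating it each time, until its credit is at least $Q$ or a probe reports far.
3. In the first case, keep the new bracket. In the second case, $b'\le j^*$. Make this marker the lower one, lower its credit to $2^i$ more than the lower credit at the start of the pass, and restore the upper marker from the start of the pass.

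Each pass starts with lower credit in $[P,Q-2^i]$ and upper credit at least $Q$. So $\mathcal R_i$ applies, and step 2 takes at most $2^i$ probes. In both cases, the pass raises the lower credit by some $\Delta\in[0,2^i]$, satisfies the width bound in (3.1), and ends with upper credit at least $Q$. Two passes therefore give (3.1) for $i+1$, at cost $2(2^i(h+i)+2^i)=2^{i+1}(h+i+1)$.

Now let $i$ be least with $2^i>2m$, and let $h=\lceil2^{1-i}\log L\rceil$. Apply $\mathcal R_i$ to the markers $(0,0,0)$ and $(L,0,2^i)$. This costs $\mathcal O(\log L+m\log m)$ probes. Since $\bar P'>m$, we have $a'\le j^*\le b'$. If $\Delta>m$, then $a'=j^*$. Otherwise (3.1) gives $b'-a'\le1$. In both cases $j^*\in\{a',a'+1\}$.

Return $\hat r=4t_{a'+1}>r$. If $a'=0$, then $\hat r=\epsilon$. Otherwise $r\ge4t_{a'-1}=\hat r/\Lambda^2$. ∎

### 3.2. A doubly exponential rate under QS

> **Algorithm 1. Perceptron-Guided GR (PGR) Scheme**
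>
> Set $u_0=0$. For $k=0,1,\dots$:
>
> **Trial point.** Set $y_k=\Pi_X[x^0-Du_k]$.
>
> **Distance estimation.** Apply Lemma 3.2 to $y_k$ with $R=D(1+\|u_k\|)$. If $\hat r=\epsilon$, **return** $y_k$. Otherwise set $\rho=\hat r$, and halve $\rho$ as long as $\|\mathcal E(y_k,\rho)-y_k\|<\rho/4$.
>
> **Gradient response.** Let $s=\lceil\log(32\kappa^2+\|u_k\|)\rceil$. Starting from $y_k$, run $s$ consecutive epochs with radii $\rho,\rho/2,\dots$, and call the result $\hat p$.
>
> **Perceptron update.** Set $u_{k+1}=u_k+(y_k-\hat p)/\rho$.

**Theorem 3.3 (PGR under QS).** *Suppose that Assumption A holds and $M_w=0$. Then PGR returns a point within $\epsilon$ of $X^*$ after*
$$\mathcal O\big(\mu^2(\log\ell+\kappa^2\log\kappa)\big)$$
*queries and projections, where $\mu=\kappa$ if $X^*$ is a singleton and $\mu=\kappa^2$ otherwise.*

*Proof.* The returned point is correct by Lemma 3.2. Consider a round that does not return, and let $r=\mathrm{dist}(y_k,X^*)$.

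If $r\le\rho$, Lemma 2.3 gives $r-\theta\rho\le\|\mathcal E(y_k,\rho)-y_k\|\le2r+\theta\rho$. So halving preserves $r\le\rho$, and it occurs at most $2\log\Lambda$ times. When it stops, $\rho/16\le r\le\rho$.

Let $q=\Pi_{X^*}[\hat p]$. Lemma 2.3 gives $\|\hat p-q\|\le2^{-s}\rho$ and $\|y_k-\hat p\|\le2r+2\theta\rho\le3\rho$. Hence $\|y_k-q\|\le4\rho$, and (2.1) with (A3) gives $u_k^\top(y_k-q)\le4\rho$. With $c$ from Lemma 2.2, the increment $v=u_{k+1}-u_k$ satisfies
$$\|v\|\le3,\qquad u_k^\top v\le4+2^{-s}\|u_k\|\le5,\qquad c^\top v\ge\tfrac1{16}-2^{-s}\mu\ge\tfrac1{32}.$$
After $k$ such rounds, $\|u_k\|^2\le19k$ and $k/32\le c^\top u_k\le\mu\sqrt{19k}$. So there are $\mathcal O(\mu^2)$ rounds, and $\|u_k\|=\mathcal O(\kappa^2)$ in all of them. Each round uses $\mathcal O(\log\ell+\kappa^2\log\kappa)$ probes and $\mathcal O(\log\kappa)$ epochs. ∎

*Remark 3.4.* Suppose that the solution is unique and $F$ is $L_F$-Lipschitz. If $\|x-x^*\|\le\beta/(2L_F)$, then (b) above gives $F(x)^\top(y-x^*)\ge\frac\beta2\|y-x^*\|$ on $X$, so $\Pi_X[x-F(x)/L_F]=x^*$. Given $L_F$, the exact solution therefore costs $\mathcal O(\kappa^2\log\log(4+L_FD/\beta)+\kappa^4\log\kappa)$ queries.

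## 4. A stochastic perceptron-guided scheme

In this section $X^*=\{x^*\}$. Making every step of PGR reliable by repetition would lose logarithmic factors. Two changes avoid this loss. We recompute the perceptron vector from the latest estimate of $x^*$, so that each round needs only constant relative accuracy. We also undo errors by backtracking.

### 4.1. Tracks

Given points $x_j\in X$ and radii $t_j>0$ with $(x_0,t_0)=(x^0,D)$, define recursively
$$u_j\triangleq\sum_{i<j}\mathrm{sgn}(y_i-x_j),\qquad y_j\triangleq\Pi_X[x_j-t_ju_j].$$
We call $(x_j,t_j)_{j=0}^k$ a *track* if, for all $j<k$,
$$t_{j+1}\le t_j/2,\qquad\|x_{j+1}-x_j\|\le40t_j,\qquad\|x_{j+1}-y_j\|\ge160t_{j+1}.\tag{4.1}$$
These conditions can be verified without queries.

**Lemma 4.1 (Accurate tracks are short).** *Suppose that Assumption A holds with $X^*=\{x^*\}$. If a track satisfies $\|x_k-x^*\|\le80t_k$, then $k\le169\kappa^2$.*

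*Proof.* Backward induction with (4.1) gives $\|x_j-x^*\|\le80t_j$ for $j\le k$. Hence $\|y_j-x^*\|\ge80t_{j+1}$ for $j<k$. Let $d_j=\mathrm{sgn}(y_j-x^*)$ and $U_j=\sum_{i<j}d_i$. Since $\|\mathrm{sgn}(v)-\mathrm{sgn}(v')\|\le2\|v-v'\|/\|v\|$,
$$\|U_j-u_j\|\le\sum_{i<j}2t_j/t_{i+1}\le4.$$
By (2.1), $u_j^\top d_j\le80$. So $U_j^\top d_j\le84$ and $\|U_{j+1}\|^2\le\|U_j\|^2+169$. Lemma 2.2 now gives $k\le c^\top U_k\le13\kappa\sqrt k$. ∎

### 4.2. The algorithm

Call an epoch *correct* if it satisfies (2.2). The procedure $\mathrm{Test}(y,\rho)$ answers *near* if $\|\mathcal E(y,2\rho)-y\|\le3\rho/2$, and *far* otherwise. A correct epoch moves by at most $(1+2\theta)\rho$ if $\|y-x^*\|\le\rho$, and by at least $(2-2\theta)\rho$ if $\|y-x^*\|\ge2\rho$. So, for a correct epoch,
$$\text{near}\ \Rightarrow\ \|y-x^*\|<2\rho,\qquad\text{far}\ \Rightarrow\ \|y-x^*\|>\rho.$$

For a track with last index $k$, let $J\triangleq\log(8t_k/\|y_k-x^*\|)$, which may be $+\infty$. To *test level $j$* is to call $\mathrm{Test}(y_k,2^{3-j}t_k)$. For a correct epoch, near implies $J>j-1$ and far implies $J<j$.

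The scheme keeps a stack of states of two kinds.

- An *anchor state* is a track. Its *center* is $x_k$. It is *good* if $\|x_k-x^*\|\le t_k$. It passes its *check* if $\mathrm{Test}(x_k,t_k)$ answers near.
- A *search state* is a track together with an integer interval $[a,b]$, where $b=\infty$ is allowed. Its center is $y_k$. It is good if $a\le J\le b$. It passes its check if level $a$ tests near and, when $b<\infty$, level $b+1$ tests far.

To *extend from* $(y,\rho)$ is to append $(x_{k+1},t_{k+1})=(\mathcal E(y,\rho),\theta\rho)$ to the track. This yields an anchor state if (4.1) holds, and nothing otherwise. The *successor* of a state is computed as follows.

1. For an anchor state with $\|y_k-x_k\|>6t_k$, extend from $(x_k,2t_k)$.
2. For any other anchor state, attach the interval $[0,\infty]$.
3. For a search state with $b-a>5$, test level $j$, where $j=2a+2$ if $b=\infty$ and $j=\lfloor(a+b)/2\rfloor$ otherwise. The new interval is $[j-1,b+1]$ after near and $[a-1,j]$ after far.
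4. For a search state with $b-a\le5$, extend from $(y_k,2^{4-a}t_k)$.

The *height* of a state is the number of states below it on the stack.

> **Algorithm 2. Stochastic Perceptron-Guided GR (SPGR) Scheme**
>
> Initialize the stack with the anchor state $(x^0,D)$, which is never removed. Repeat $T$ times:
>
> **Stack update.** Check the top state. If it fails, remove it. If it passes, compute its successor and push it, if one is produced.
>
> **Return.** List the centers of the states of height greater than $T/4$. Return the listed point with the smallest ball around it that contains more than half of the list. Return $x^0$ if the list is empty.

### 4.3. Convergence and complexity

We first record facts that hold whether or not the epochs are correct. A *round* is the set of stack states that share a track. Suppose that, along the stack, a round contains $i$ near answers in rule 3 with $b=\infty$. Its unbounded intervals, if any, are $[2^s-1,\infty]$ for $s\le i$. Its first bounded interval, if any, is $[2^i-2,2^{i+1}]$.

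Each later use of rule 3 at least halves $b-a-5$ and lowers $a$ by at most one. So there are at most $i$ such uses. Hence the round has at most $2i+3$ states, and its last state, if it is a search state, has
$$a\ge2^i-2-i\ge\max\{-1,\ 2^{i-1}-2\}.\tag{4.2}$$

**Lemma 4.2 (One iteration).** *If all epochs of an iteration are correct, then the iteration either pushes a good state or removes a state that is not good.*

*Proof.* A good state passes its check. So it suffices to show that any state that passes has a good successor.

An anchor state that passes has $\|x_k-x^*\|\le2t_k$. Under rule 2, $\|y_k-x^*\|\le8t_k$, so $J\ge0$. A search state that passes has $a-1\le J\le b+1$, so the interval produced by rule 3 contains $J$.

Under rules 1 and 4 we extend from a pair $(y,\rho)$ with
$$\|y-x^*\|\le\rho\le32t_k,\qquad\|y_k-x^*\|\ge\rho/128,\qquad\|x_k-x^*\|\le38t_k.$$
For rule 1 this is immediate. For rule 4 it follows from $a\ge-1$, $a-1\le J\le a+6$ and $\|y_k-x_k\|\le6t_k$. By (2.2), $\|x_{k+1}-x^*\|\le\theta\rho=t_{k+1}$. Since $\rho/128=256t_{k+1}$, all three conditions in (4.1) hold, and the new state is good. ∎

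**Lemma 4.3 (High good states are accurate).** *The center of a good state of height greater than $H\triangleq1020\kappa^2\log(1+\ell/\kappa^2)$ is within $\epsilon/3$ of $x^*$.*

*Proof.* Truncate the stack at this state. Let its rounds be $0,\dots,k$, with counts $i_0,\dots,i_k$ as above, and put $S=\sum_j2^{i_j}$. Goodness and (4.2) give $\|x_k-x^*\|\le22t_k$. So $k+1\le170\kappa^2$ by Lemma 4.1.

By (4.2) and rules 1 and 4, $t_{j+1}\le2^{-2^{i_j-1}}t_j$ for $j<k$. Using (4.2) once more for the last round, the center is within $32\cdot2^{-S/2}D$ of $x^*$. If this exceeds $\epsilon/3$, then $S\le2\ell+14\le9\ell$. By concavity, the height is then at most
$$\sum_j(2i_j+3)\le6\sum_j\log(1+2^{i_j})\le6(k+1)\log\Big(1+\frac{9\ell}{k+1}\Big)\le H.$$
The last step uses that $s\mapsto s\log(1+9\ell/s)$ is increasing. ∎

**Theorem 4.4 (SPGR under QS).** *Suppose that Assumptions A and B hold and $X^*=\{x^*\}$. Let $\delta\in(0,1)$ and $T=\lceil4H+50\ln(1/\delta)\rceil$. With probability at least $1-\delta$, SPGR returns a point within $\epsilon$ of $x^*$. Its number of samples and projections is*
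$$\mathcal O\Big((\kappa^2+\sigma^2)\big[\kappa^2\log(1+\ell/\kappa^2)+\log(1/\delta)\big]\Big).$$

*Proof.* An iteration uses at most three epochs, which gives the count. Conditionally on the past, it contains an incorrect epoch with probability at most $3/20$. By the Azuma–Hoeffding inequality, at most $T/4$ iterations do so, except with probability $e^{-T/50}\le\delta$.

Let $\Psi$ be the number of good states minus the number of other states, among those of positive height. By Lemma 4.2, an iteration with correct epochs raises $\Psi$ by one. Any other iteration lowers it by at most one. So $\Psi\ge T/2$ at the end.

States of height at most $T/4$ contribute at most $T/4$ to $\Psi$. Hence a strict majority of the listed states are good, and their centers are within $\epsilon/3$ of $x^*$ by Lemma 4.3. The selected ball therefore has radius at most $2\epsilon/3$ and contains one of these centers. ∎

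## 5. Lower bounds

In our hard games, the players' strategy sets have rapidly decreasing sizes. A player's gradient vanishes until all earlier players are close to equilibrium, so a scheme must solve the players one at a time.

### 5.1. A family of sequential games

Let $C$ be a polytope in the unit ball with $0\in C$. A *gadget* on $C$ with parameters $(\eta,G_0,G)$, where $0<\eta\le1$, is a point $v\in C$ together with a convex C$^\infty$ function $\phi$ such that, for all $z\in C$:

- (G1) $\phi(v)=0$ and $\phi(z)\ge\|z-v\|$;
- (G2) $\|\nabla\phi(z)\|\le G$, and $\|\nabla\phi(z)\|\le G_0$ whenever $\phi(z)\le2\eta$.

Take gadgets $(v_i,\phi_i)_{i=1}^N$ with common $C$ and parameters. Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\eta]$ and to $0$ on $[2\eta,\infty)$. Let $\omega$ be a primitive of $s\mapsto1-\zeta(s-\eta)$. Set $x^0=0$ and
$$r_i\triangleq\tfrac D2(\eta/4)^{i-1},\quad X_i\triangleq r_iC,\quad z_i\triangleq x_i/r_i,\quad\varphi_i\triangleq\phi_i(z_i),\quad\chi_i\triangleq\prod_{j<i}\zeta(\varphi_j).$$
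For $\boldsymbol\xi\sim\mathrm{Bernoulli}(p)$, define
$$\tilde f_i(x,\xi)\triangleq2\beta r_i\chi_i\big[\varphi_i+(\xi/p-1)\,\omega(\varphi_i)\big].$$
Each expected objective $f_i=2\beta r_i\chi_i\varphi_i$ is C$^\infty$ and convex in $x_i$, so QNE and Nash equilibria coincide.

**Lemma 5.1.** *(i) The point $x^*=(r_iv_i)_i$ is the unique QNE, $\|x^*\|\le2D/3$, and (QS) holds.*

*(ii) On $X$, $\|F\|^2\le4\beta^2((N-1)G_0^2+G^2)$, and the variance is at most $4\beta^2G^2(1/p-1)$.*

*(iii) Suppose that $\varphi_i\ge3\eta$. Then the blocks of $\tilde F(x,\xi)$ after $i$ vanish, and block $i$ equals $2\beta\chi_i(\xi/p)\nabla\phi_i(z_i)$. The earlier blocks and $\chi_i$ depend only on the gadgets before $i$.*

*Proof.* Since $\chi_i$ does not depend on $x_i$,
$$\tilde F_i(x,\xi)=2\beta\chi_i\big[1+(\xi/p-1)\,\omega'(\varphi_i)\big]\nabla\phi_i(z_i).$$
This gives (iii). If $i$ is the last index with $\chi_i>0$, then $\varphi_j<2\eta$ for all $j<i$. Those blocks are noiseless and have norm at most $2\beta G_0$, which gives (ii).

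For (i), let $i$ be the first index with $\varphi_i>\eta$, or $i=N$ if there is none. Then $\chi_j=1$ for $j\le i$. If $i<N$,
$$\sum_{j>i}\|x_j-x_j^*\|\le4r_{i+1}=\eta r_i\le r_i\varphi_i.\tag{5.1}$$
By convexity and (G1), $F(x)^\top(x-x^*)\ge2\beta\sum_{j\le i}r_j\varphi_j\ge\beta\|x-x^*\|$. Minty's argument gives $X^*=\{x^*\}$. Finally, $\|x^*\|\le\sum_ir_i\le2D/3$. ∎

Each $\phi$ below is the convolution of a maximum $\psi$ of affine *pieces* with a smooth even probability kernel supported in a small ball. Then $\phi$ is convex, $\phi\ge\psi$, and $\|\nabla\phi\|$ is at most the largest slope of a piece.

Whenever we say that one piece *dominates* another at $z$, it does so by a positive margin that is uniform over the finite family of gadgets. We fix one kernel for the family, narrow enough that dominated pieces do not affect $\phi(z)$ or $\nabla\phi(z)$. If one piece dominates all others at $z$, then $\phi$ has the value and gradient of that piece at $z$.

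### 5.2. Hidden scales

**Theorem 5.2 (Doubly logarithmic lower bound).** *Let $\kappa\ge64$, $\ell\ge40$ and $\sigma\ge0$. Games satisfying Assumptions A and B with a unique QNE have complexity*
$$\Omega\big((1+\sigma^2)\,\kappa^2\log(1+\ell/\kappa^2)\big).$$
*This holds even for polytopes $X_i$ and C$^\infty$ objectives that are convex in each player's own strategy.*

*Proof.* **The gadgets.** For integers $L$ and $A$, take orthonormal vectors $e_0$ and $e_{j,a}$ with $j\in[L]$ and $a\in[A]$. We call $j$ the *scale* and $a$ the *label*. Let $C$ be the convex hull of $0$ and the points $v_{j,a}\triangleq2^{-j}(e_0+e_{j,a})$. For $v=v_{j,a}$ and $s=2^{-j}$, put
$$\psi(z)\triangleq2\max\{z_0-2z_{j,a}+s,\ \ 2z_0-3s,\ \ 4s-8z_0\}.$$
At $v$, the first piece vanishes and dominates the others. At any other generator $v'$ of $C$, it equals $2(s+v'_0)\ge\|v'-v\|$. By convexity of the norm, it is at least $\|z-v\|$ on all of $C$. So we have a gadget with $G_0=G=16$, and we take $\eta=2^{-L-3}$. Two properties hold for $z\in C$.

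- (P1) If $z_0\le s/4$, the third piece dominates, so $\nabla\phi(z)=-16e_0$. If $z_0\ge8s$, the second dominates, so $\nabla\phi(z)=4e_0$. For a given $z$, at most five scales fall in neither case.
- (P2) Distinct points $v_{j,a}$ are more than $2^{-L}>6\eta$ apart. So, for a given $z$, at most one pair $(j,a)$ has $\phi(z)<3\eta$.

**The game.** Set
$$N=\lfloor\min\{\kappa^2/1024,\ \ell/20\}\rfloor,\qquad L=\lfloor\ell/N\rfloor-5,\qquad1/p=1+\sigma^2/1024.$$
Draw the players' pairs $(j_i,a_i)$ independently and uniformly. The set $X$ does not depend on this draw, and Lemma 5.1 gives Assumptions A and B. Distinct draws have equilibria at distance at least $2^{-L}r_N\ge16\epsilon$.

**A simulated run.** Consider a scheme with $T$ queries. A referee keeps a pointer $i$, initially $1$.

- At a query with $\xi=0$, the referee says nothing.
- At a query with $\xi=1$ and $i\le N$, the referee announces which of the two cases of (P1) holds for player $i$. If neither holds, the referee announces $(j_i,a_i)$ and advances the pointer after the query.

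We feed the scheme the response that Lemma 5.1(iii) prescribes when $\varphi_i\ge3\eta$. Once $i>N$, we feed it the true response. Each response is determined by the query, $\xi$, and the announcements.

The simulated run agrees with the true one unless some query has $\varphi_i<3\eta$ at the pointer. In the simulated run, the label at the pointer is uniform given the past and all scales. By (P2), the runs differ with probability at most $T/A$.

**Counting.** Fix the scheme's random seed, the labels and the noise sequence. Let $q$ be the number of queries with $\xi=1$. By (P1), each of them allows at most seven announcements. As the scales range over $[L]^N$, the simulated output therefore takes at most $7^q$ values. Each value succeeds for at most one vector of scales.

By Markov's inequality, $q\le8pT$ with probability at least $7/8$. So the success probability is at most
$$\tfrac18+T/A+7^{8pT}/L^N.$$
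For $T\le N\log(L/8)/(24p)$ and $A\ge8T$, this is at most $3/8$.

It remains to estimate $N\log(L/8)$, where $L\ge15$. If $N=\lfloor\ell/20\rfloor$, it is $\Omega(\ell)$, and $\ell\ge\kappa^2\ln(1+\ell/\kappa^2)$. Otherwise $N=\Omega(\kappa^2)$ and $L\ge\max\{15,\ell/(2N)\}\ge1+\ell/\kappa^2$. Both cases give the claim. ∎

### 5.3. Hidden directions

**Theorem 5.3 (Initial optimality of the linear rate).** *Let $\kappa\ge64$, $\ell\ge40$ and $M_w=0$. The class of games in Theorem 5.2 has complexity $\Omega(\kappa^2\min\{\ell,\kappa^2\})$.*

*Proof.* **The gadgets.** Let $m=\lfloor\kappa^2/324\rfloor$, and let $A>2m$ be prime. We use a Reed–Solomon code. For $a\in\mathbb F_A^m$, let $\pi_a$ be the polynomial of degree less than $m$ with $\pi_a(k)=a_k$ for $k\in[m]$. With orthonormal vectors $e_{k,b}$, put
$$v_a\triangleq(2m)^{-1/2}\sum_{k=1}^{2m}e_{k,\pi_a(k)}.$$
Distinct polynomials agree at fewer than $m$ points. So $v_a^\top v_{a'}\le1/2$ and $1\le\|v_a-v_{a'}\|\le\sqrt2$ for $a\ne a'$. Let $C$ be the convex hull of $0$ and all $v_a$. For $v=v_a$, let $\psi$ be the maximum of
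$$\psi_0(z)\triangleq3(1-v^\top z)\qquad\text{and}\qquad\psi_k(z)\triangleq5-k/m-6\sqrt{2m}\,z_{k,a_k},\quad k\in[m].$$

Checking the generators gives $\psi_0(z)\ge\|z-v\|$ on $C$. Take $\eta=1/16$. If a convex representation of $z$ gives weight $\alpha$ to $v$, then $\psi_0(z)\ge\frac32(1-\alpha)$. So $\psi_0(z)\le2\eta$ forces $\alpha\ge11/12$ and $\psi_k(z)\le5-6\alpha\le-1/2$. Then $\psi_0$ dominates. We thus have a gadget with $G_0=3$ and $G=6\sqrt{2m}$.

Suppose that $z\in C$ satisfies
$$\sqrt{2m}\,z_{k,a_k}\le1/(12m).\tag{5.2}$$
Then $\psi_k(z)\ge7/2$, and $\psi_k$ exceeds $\psi_0$ and all later pieces by at least $1/(2m)$. So $\phi(z)\ge3\eta$, and $\nabla\phi(z)$ is determined by $z$ and $a_1,\dots,a_k$. Moreover, $\sum_b\sqrt{2m}\,z_{k,b}\le1$, so at most $12m$ values of $a_k$ violate (5.2).

**The game.** Take $p=1$ and $N=\min\{m,\lfloor\ell/6\rfloor\}$. Draw the $Nm$ symbols of the players' words independently and uniformly. Lemma 5.1 gives $\|F\|^2\le324m\beta^2\le M_F^2$. Distinct draws have equilibria at distance at least $r_N\ge32\epsilon$.

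**A simulated run.** Order the symbols by player and then by position. At each query, disclose the next symbol and respond as if (5.2) held for it. By Lemma 5.1(iii), this response uses only disclosed symbols. Each simulated query is independent of the symbol about to be disclosed. So over $T<Nm$ queries, the simulated and true runs differ with probability at most $12mT/A$.

The simulated output is independent of the last symbol. Hence the success probability is at most $(12mT+1)/A$, which is below $1/2$ for large $A$. ∎

### 5.4. Multiple solutions

The next result shows that the factor $\mu^2=\kappa^4$ in Theorem 3.3 is necessary for VIs. Its proof, given in the appendix, uses about $\kappa^4$ gadgets and replaces each candidate solution by a small flat disk.

**Theorem 5.4 (Lower bound with multiple solutions).** *Let $\kappa\ge340$, $\ell\ge\kappa^8$ and $M_w=0$. VIs satisfying Assumption A have complexity $\Omega(\kappa^4\log\ell)$, even for compact $X$.*

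*Proof of Theorem 2.1.* In (i), the upper bound follows from Theorem 3.3 and from the linear rate, which $\lceil\ell\rceil$ consecutive epochs attain. For $\ell\le\kappa^2$, the lower bound is Theorem 5.3. For $\ell>\kappa^2$, combine Theorems 5.2 and 5.3 with $\log\ell\le\log(1+\ell/\kappa^2)+2\log\kappa$. Part (ii) follows from Theorems 4.4 and 5.2, and part (iii) from Theorems 3.3 and 5.4. ∎

## 6. Concluding remarks

For smooth quasi sharp games with a unique equilibrium, the linear rate of [20] has the optimal order until about $\kappa^2$ bits have been computed. Beyond that accuracy, continuity permits a faster and eventually doubly exponential rate, even with noise, and no scheme improves on this order.

Our results concern worst-case query counts. The constants are large, the schemes coordinate the players, and the Lipschitz constants of the hard games grow as $\epsilon$ decreases. Three gaps remain:

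- a factor $\log\kappa$ in the $\kappa^4$ term of Theorem 2.1(i);
- the exact dependence on the noise when $0<M_w<M_F$;
- whether Theorem 5.4 also holds for gradient maps of games.

## Appendix A. Auxiliary proofs

### A.1. Proof of Lemma 2.3

Let $h=\theta\rho/5$, $R_k=\mathrm{dist}(z^k,X^*)$, $V_k=(R_k^2+h^2)^{1/2}$, $p^k=\Pi_{X^*}[z^k]$ and $g^k=\tilde F(z^k,\xi^k)$. Nonexpansiveness gives
$$R_{k+1}^2\le R_k^2-2\gamma(g^k)^\top(z^k-p^k)+\gamma^2\|g^k\|^2.$$
By concavity of the square root and (QS),
$$V_{k+1}\le V_k-\gamma\beta\frac{R_k}{V_k}+\gamma\nu_k+\frac{\gamma^2\|g^k\|^2}{2h},\qquad\nu_k\triangleq\frac{(F(z^k)-g^k)^\top(z^k-p^k)}{V_k}.$$
The $\nu_k$ are martingale differences with variance at most $M_w^2$, and $K_0\gamma^2(M_F^2+M_w^2)\le h^2/30$. By the inequalities of Kolmogorov and Markov, with probability at least $1-\frac1{30}-\frac1{60}=\frac{19}{20}$,
$$\max_{k\le K_0}\Big|\gamma\sum_{j<k}\nu_j\Big|\le h\qquad\text{and}\qquad\sum_{k<K_0}\gamma^2\|g^k\|^2\le2h^2.$$
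Both bounds always hold when $M_w=0$.

On this event, if $R_k\ge h$ for all $k<K_0$, then $R_k/V_k\ge1/2$ and $V_{K_0}\le V_0-\rho+2h\le R_0-\rho+3h$. Otherwise $V_k\le2h$ for some $k$, and summing from that index gives $V_{K_0}\le5h$. This proves (2.2).

If $M_w=0$, (QS) gives $\|z^{k+1}-p\|^2\le\|z^k-p\|^2+\gamma^2M_F^2$ for every $p\in X^*$. Summing proves the last claim. ∎

### A.2. Proof of Theorem 5.4

Let $g=\lfloor(\kappa/120)^2\rfloor$, $N=g^2$ and $L=\lfloor\ell/N\rfloor-5\ge\sqrt\ell$. Take $N$ gadgets as in Theorem 5.2. Let $X^\circ=\prod_ir_iC$. Let $W$ be the finite set of products of scaled generators, so that $X^\circ=\mathrm{conv}\,W$. Let $\Delta$ be the least distance between two points of $W$, and let $\mathcal V\subset W$ be the set of possible equilibria. The parameter $\tau>0$ below is chosen last and sufficiently small.

**The feasible set.** Fix $v\in\mathcal V$, with blocks $v_i$. Let $c_i$ be the gradient of the first piece of gadget $i$. Then $\|c_i\|^2=20$, and $c_i^\top(x_i-v_i)\ge\|x_i-v_i\|$ on $r_iC$.

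Split the blocks into $g$ groups of size $g$. For a group $\Gamma$, let $u_\Gamma$ have blocks $c_i$ for $i\in\Gamma$ and zero elsewhere. These vectors are orthogonal and have norm $U=\sqrt{20g}$. They satisfy
$$u_\Gamma^\top z\ge\|z_\Gamma\|\qquad\forall z\in X^\circ-v.\tag{A.1}$$
Let $V$ be their orthogonal complement, and let $B_v=v+\{b\in V:\|b\|\le\tau\}$. Define $X$ as the convex hull of $W$ and all the disks $B_v$, $v\in\mathcal V$. This compact set does not depend on the hidden $v$. We now construct a map whose solution set is $B_v$.

**The map near $B_v$.** Put
$$\nu(x)\triangleq\frac{\Pi_V[x-v]}{\max\{\tau,\|\Pi_V[x-v]\|\}},\qquad F^1(x)\triangleq\sum_\Gamma\big(U^{-1}+\|\nu_\Gamma(x)\|\big)u_\Gamma.$$
The map $F^1$ is continuous and orthogonal to $V$, and $\|F^1\|\le\sqrt g+U\le6\sqrt g$.

Write $x\in X$ as a convex combination $\sum_{w\in W}\alpha_w(w+b_w)$, where $w+b_w\in B_w$ for $w\in\mathcal V$ and $b_w=0$ otherwise. Then
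$$x=v+\alpha_vb_v+z+e,\qquad z=\sum_w\alpha_ww-v\in X^\circ-v,\qquad\|e\|\le\tau(1-\alpha_v).$$
By (A.1), $F^1(x)^\top z\ge U^{-1}\sum_\Gamma u_\Gamma^\top z\ge(1-\alpha_v)\Delta/U$. Hence
$$\|e\|\le(\tau U/\Delta)\,F^1(x)^\top z.\tag{A.2}$$

The component of $x-v$ orthogonal to $V$ has norm at most $U^{-1}\sum_\Gamma u_\Gamma^\top z+\|e\|$. If $\|\Pi_V[x-v]\|>\tau$, then $\nu=\nu(x)$ is a unit vector, and
$$\|\Pi_V[x-v]\|-\tau\le\nu^\top z+\|e\|\le\sum_\Gamma\|\nu_\Gamma\|\,u_\Gamma^\top z+\|e\|.$$
Adding the two bounds gives $\mathrm{dist}(x,B_v)\le F^1(x)^\top z+2\|e\|$. For $x^*\in B_v$, we also have $F^1(x)^\top(x-x^*)\ge F^1(x)^\top z-6\sqrt g\,\|e\|$. By (A.2), for small $\tau$,
$$F^1(x)^\top(x-x^*)\ge\tfrac12\mathrm{dist}(x,B_v)\qquad\forall x\in X,\ x^*\in B_v.\tag{A.3}$$

**The map away from $B_v$.** For $x\in X^\circ$, define $\chi_1,\dots,\chi_{N+1}$ as in Section 5.1. Put $s(x)\triangleq(\chi_{i+1}(x_i-v_i))_{i=1}^N$ and
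$$F^2(x)\triangleq\frac{s(x)}{\max\{\tau,\|s(x)\|\}}+\big((\chi_i-\chi_{i+1})\nabla\phi_i(x_i/r_i)\big)_{i=1}^N.$$
Then $\|F^2\|\le17$. Since $s^\top(x-v)\ge\|s\|^2$, convexity and (G1) give
$$F^2(x)^\top(x-v)\ge\|s\|-\tau+\sum_i(\chi_i-\chi_{i+1})\|x_i-v_i\|\ge\big\|(\chi_i(x_i-v_i))_i\big\|-\tau\ge\tfrac1{17}\|x-v\|-\tau.$$
The last step uses (5.1) and $r_i\varphi_i\le16\|x_i-v_i\|$.

For $x\in X$, let $\bar x=\Pi_{X^\circ}[x]$, so that $\|x-\bar x\|\le\tau$. Put $\epsilon'=\eta r_N/8$. If $\|x-v\|\ge\epsilon'/2$ and $x^*\in B_v$, then for small $\tau$,
$$F^2(\bar x)^\top(x-x^*)\ge\tfrac1{17}\|x-v\|-36\tau\ge\tfrac1{20}\mathrm{dist}(x,B_v).\tag{A.4}$$

**Conclusion.** Let $\lambda:X\to[0,1]$ be continuous, equal to $1$ where $\|x-v\|\le\epsilon'/2$ and to $0$ where $\|x-v\|\ge\epsilon'$. Set
$$F(x)\triangleq20\beta\big[\lambda(x)F^1(x)+(1-\lambda(x))F^2(\bar x)\big].$$
This map is continuous, and $\|F\|\le20\beta\max\{6\sqrt g,17\}\le M_F$. By (A.3), (A.4) and Minty's argument, $X^*=B_v$ and (QS) holds. For small $\tau$, (A3) holds with $x^0=0$, and the disks are more than $2\epsilon$ apart.

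Suppose that $\varphi_i\ge3\eta$ at $\bar x$. Then $\|x-v\|\ge\|\bar x-v\|\ge3\eta r_i/16\ge\epsilon'$, so $\lambda(x)=0$. Also $\chi_j=0$ for $j>i$. Hence $F(x)$ is determined by $x$, the gadgets before $i$, and $\nabla\phi_i(\bar x_i/r_i)$.

The referee argument of Theorem 5.2 therefore applies to the points $\bar x$, with $\xi\equiv1$. A scheme with $T$ queries succeeds with probability at most $T/A+7^T/L^N$. Taking $A$ large shows that $\Omega(N\log L)=\Omega(\kappa^4\log\ell)$ queries are necessary. ∎
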